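# On a Short Proof of Exponential Convergence for Offline RLHF with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning from human feedback (RLHF) with pairwise comparisons and linear rewards. Chen and Tan (2024) showed that their algorithm RL-LOW has expected simple regret $\exp(-\Omega(n/H))$, where $n$ is the sample size and $H$ is the hardness of the instance. We prove this theorem, for the same algorithm and under the same hypotheses, from one deterministic inequality, Hoeffding's inequality and a union bound over signs. No bias estimate, Taylor expansion or Orlicz norm is needed. We also give a short proof of the matching lower bound, which repairs a step in the original argument. The worst-case bound and the exponential bound under differential privacy follow in a few more lines.

## 1 Introduction

In offline RLHF, a learner receives a fixed collection of human comparisons and must recommend one action in each state. Zhu, Jordan and Jiao (2023) studied this preference-based RL (PbRL) problem with linear rewards and obtained guarantees of order $n^{-1/2}$. Chen and Tan (2024) showed that on a fixed instance the regret decays exponentially. Their main theorem bounds the expected simple regret of RL-LOW by $\exp(-n/(C_{\rm up}H))$, and their lower bound shows that the order $n/H$ is optimal.

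RL-LOW estimates a reward gap by a weighted sum of clipped empirical log-odds. These estimates are nonlinear in the data and biased. The original proof therefore treats bias and fluctuation separately. For the bias, it uses a three-case Taylor expansion and integrals of binomial tails. For the fluctuation, it passes from variance proxies to $\psi_2$-norms and back.

In this work, we never consider the mean of the estimate. We compare the estimate directly with the true gap, and find that a wrong recommendation forces a large weighted $\ell_1$ error in the raw success rates. An $\ell_1$ norm is a maximum of finitely many signed sums. Each such sum is linear in the labels and exactly centered, so Hoeffding's inequality applies to it as it stands.

### 1.1 Related Works

**Preference-Based RL:** The closest work is Chen and Tan (2024). The algorithm, the hardness parameter and the theorems reproved here are theirs. So are the closed form of the weights and the observation that the clipped logit is Lipschitz, which they use to bound a $\psi_2$-norm. We know of no other proof of their theorems. Kang (2026) obtains exponential regret for empirical risk minimization over a compact reward class with a uniform margin. That result concerns a different estimator, uses covering numbers, and expresses the exponent through a population loss gap rather than $H$.

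**Least Squares on Log-Odds:** Regression on empirical logits goes back to Berkson (1944). Hendrickx, Olshevsky and Saligrama (2019) analyze it on comparison graphs. They linearize the logit on a high-probability event and bound the remainder separately.

### 1.2 Our Contributions

1. We give a short proof of the instance-dependent upper bound (Theorem 3.3), with $C_{\rm up}=16\cosh^4L$ and an explicit sample size. The whole argument is Appendix D.1.
2. We give a short proof of the lower bound (Theorem 4.3), with $C_{\rm lo}=3$. The Cauchy–Schwarz and triangle inequalities replace the original Lagrangian computation, proof by contradiction and case analysis. We also change the alternative instance, because the original one can violate the claimed bound on its hardness.
3. From the inequality behind Theorem 3.3, we also recover the worst-case bound (Proposition 3.4) and the private bound (Theorem 5.1).

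We do not treat the extension to Markov decision processes in Chen and Tan (2024).

## 2 Preliminaries and Problem Setup

There are states $\mathcal S=\{1,\dots,S\}$ and actions $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. Action $i$ in state $k$ has a known feature $\phi(k,i)\in\mathbb R^d$ and reward $r_{k,i}=\langle\phi(k,i),\theta\rangle$, where $\theta$ is unknown. Within each state $k$, the features are distinct and the best action $i_k^*$ is unique. Write
$$\Delta_{k,i}=r_{k,i_k^*}-r_{k,i},\qquad x_{k,i,j}=\phi(k,i)-\phi(k,j).$$

A *comparison* is a triple $c=(k,i,j)$. A fixed proportion $N_c$ of the $n$ samples is devoted to $c$. As in Chen and Tan (2024), the counts $nN_c$ are taken to be integers. Let $\mathcal C=\{c:N_c>0\}$ and $m=|\mathcal C|$. All sums over $c$ range over $\mathcal C$.

The labels $\sigma_{c,t}\in\{0,1\}$, for $c\in\mathcal C$ and $1\le t\le nN_c$, are independent, and the value $1$ means that $i$ is preferred to $j$. They follow the Bradley–Terry–Luce model:
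$$\mathbb P(\sigma_{c,t}=1)=p_c:=\frac1{1+\exp(-\langle x_c,\theta\rangle)}.$$

An *instance* is a tuple $v=(\rho,\mathcal S,\mathcal A,\phi,N,\theta)$, where $\rho$ is a distribution on $\mathcal S$ with all $\rho_k>0$. An algorithm $\Pi$, possibly randomized, returns actions $(\hat i_k)_{k\in\mathcal S}$. Its *simple regret* is
$$R_n=\sum_k\rho_k\Delta_{k,\hat i_k}.$$

**Assumption 2.1 (Bounded Reward).** A constant $L$ is known such that $|r_{k,i}|\le L$ for all $k$ and $i$.

As in the original statements, universal constants may depend on $L$.

**Definition 2.2 (Consistent Instance).** An instance is *consistent* if every $x_{k,i,j}$ lies in $W:=\mathrm{Span}\{x_c:c\in\mathcal C\}$.

## 3 The Algorithm: RL-LOW

In this section, we recall RL-LOW and state its guarantees. Let $B_c=(nN_c)^{-1}\sum_t\sigma_{c,t}$ be the empirical success rate of comparison $c$. Let $\mathrm{CLIP}_L$ map a real number to the nearest point of $I=[(1+e^{2L})^{-1},(1+e^{-2L})^{-1}]$, and set
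$$f(b)=\log\frac{\mathrm{CLIP}_L(b)}{1-\mathrm{CLIP}_L(b)},\qquad \kappa=4\cosh^2L.$$
We use two properties of $f$:
$$f(p_c)=\langle x_c,\theta\rangle,\qquad |f(a)-f(b)|\le\kappa|a-b|\quad\text{for all }a,b\in\mathbb R.\tag{1}$$
The first holds because $|\langle x_c,\theta\rangle|\le2L$, so that $p_c\in I$. The second holds because clipping is $1$-Lipschitz and the logit has derivative $1/(b(1-b))\le\kappa$ on $I$.

**Definition 3.1 (Locally Optimal Weights).** For a consistent instance, $w^{(k,i,j)}\in\mathbb R^{\mathcal C}$ minimizes $\sum_cu_c^2/N_c$ subject to $\sum_cu_cx_c=x_{k,i,j}$.

RL-LOW computes
$$\hat r_{k,i,j}=\sum_cw_c^{(k,i,j)}f(B_c).$$
In each state $k$, it returns an action $\hat i_k$ with $\hat r_{k,\hat i_k,j}\ge0$ for all $j$, breaking ties uniformly.

The matrix $V=\sum_cN_cx_cx_c^\top$ is positive definite on $W$. Let $V^{-1}$ be its inverse there. Throughout, $\|z\|$ denotes the norm $\langle z,V^{-1}z\rangle^{1/2}$ on $W$.

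**Proposition 3.2.** *For a consistent instance, the minimum in Definition 3.1 equals $\|x_{k,i,j}\|^2$, and an action $\hat i_k$ as above always exists.*

This is due to Chen and Tan, and Appendix B proves it for completeness. The value of the minimum is needed only for the lower bound.

### 3.1 Upper Bound of RL-LOW

The hardness of a consistent instance is
$$H(v)=\max_{k,\ i\ne i_k^*}\frac{\gamma_{k,i}}{\Delta_{k,i}^2},\qquad\text{where}\quad\gamma_{k,i}=\sum_c\frac{\big(w_c^{(k,i,i_k^*)}\big)^2}{N_c}.$$

**Theorem 3.3 (Instance-Dependent Upper Bound).** *Let $v$ be a consistent instance satisfying Assumption 2.1. For every $n$,*
$$\mathbb E_v^{\text{RL-LOW}}[R_n]\le2^{m+1}LA\,\exp\Big(-\frac{2n}{\kappa^2H(v)}\Big).\tag{2}$$
*Consequently, for all $n\ge\kappa^2H(v)\log(2^{m+1}LA)$,*
$$\mathbb E_v^{\text{RL-LOW}}[R_n]\le\exp\Big(-\frac n{C_{\rm up}H(v)}\Big),\qquad C_{\rm up}=\kappa^2.\tag{3}$$

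Inequality (3) is Theorem 3.3 of Chen and Tan (2024). The constant depends on $L$ alone, and $m$ affects only the sample size from which (3) holds. The same argument gives the following bound, which implies their Proposition 3.4.

**Proposition 3.4 (Worst-Case Upper Bound).** *Under the same hypotheses, for every $n$,*
$$\mathbb E_v^{\text{RL-LOW}}[R_n]\le\frac\kappa{2\sqrt n}\sum_{k,\ i\ne i_k^*}\rho_k\tilde\gamma_{k,i},\qquad\text{where}\quad\tilde\gamma_{k,i}=\sum_c\frac{\big|w_c^{(k,i,i_k^*)}\big|}{\sqrt{N_c}}.$$

Both results are proved in Appendix D.

## 4 Instance-Dependent Lower Bound

In this section, we state two lemmas and then the lower bound. The proofs are in Appendix C and do not use Assumption 2.1. Let $P_v^{(n)}$ be the law of the labels under $v$.

**Lemma 4.1.** *If $v$ and $v'$ differ only in their parameters $\theta$ and $\theta'$, then*
$$D_{\rm KL}\big(P_v^{(n)}\,\|\,P_{v'}^{(n)}\big)\le\frac n8\langle\theta'-\theta,V(\theta'-\theta)\rangle.$$

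Let $(\bar k,\bar i)$ attain the maximum in $H(v)$. Following Chen and Tan, let $\mathcal Q$ be the set of consistent instances in which every other suboptimal pair $(k,i)$ satisfies $\gamma_{k,i}/\Delta_{k,i}^2\le H(v)/4$. Put
$$z_{k,i}=\phi(k,i_k^*)-\phi(k,i),\qquad\bar z=z_{\bar k,\bar i},\qquad\bar\Delta=\Delta_{\bar k,\bar i}.$$
These quantities, and $i_k^*$, always refer to $v$.

**Lemma 4.2.** *Let $v\in\mathcal Q$, and obtain $v'$ by replacing $\theta$ with*
$$\theta'=\theta-\frac32\,\frac{\bar\Delta}{\|\bar z\|^2}\,V^{-1}\bar z.\tag{4}$$
*Under $v'$, every state has a unique best action, the action $i_{\bar k}^*$ has gap $\bar\Delta/2$ in state $\bar k$, and $H(v')=4H(v)$.*

**Theorem 4.3 (Instance-Dependent Lower Bound).** *For every $v\in\mathcal Q$, there is an instance $v'$, differing from $v$ only in its parameter, such that $H(v)\le H(v')\le8H(v)$ and, for all sufficiently large $n$,*
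$$\inf_\Pi\big\{\mathbb E_v^\Pi[R_n]+\mathbb E_{v'}^\Pi[R_n]\big\}\ge\exp\Big(-\frac n{3H(v)}\Big).$$

This is Theorem 4.3 of Chen and Tan (2024) with $C_{\rm lo}=3$. Their construction has $2$ in place of $3/2$ in (4), which can give $H(v')>8H(v)$. As in their construction, $\theta'$ is not required to satisfy Assumption 2.1 with the same $L$, and the theorem would be false with that requirement. Appendix C.2 gives an example for each point.

## 5 Extension to $(\varepsilon,\delta)$-Differential Privacy (DP)

Chen and Tan's private algorithm DP-RL-LOW runs RL-LOW with $B_c+\xi_c$ in place of $B_c$. The $\xi_c$ are independent centered Gaussians with variances $2\log(1.25/\delta)/(\varepsilon nN_c)^2$, where $\varepsilon,\delta\in(0,1)$.

**Theorem 5.1 (Instance-Dependent Upper Bound for DP-RL-LOW).** *Under the hypotheses of Theorem 3.3, for all sufficiently large $n$,*
$$\mathbb E_v^{\text{DP-RL-LOW}}[R_n]\le\exp\Big(-\frac n{\kappa^2H(v)}\Big).$$

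The exponent in their Theorem 6.3 is $-C_{\rm DP}$ times the minimum of $n/H(v)$ and a second term. That theorem therefore follows with $C_{\rm DP}=\kappa^{-2}$. The proof is in Appendix E.

## 6 Related Works Beyond PbRL

**Deviations in $\ell_1$:** A union bound over signs, or equivalently over subsets, is the classical way to control the $\ell_1$ error of an empirical distribution (see Weissman et al., 2003). We borrow this device and apply it to weighted success rates.

**Linear Bandits:** Soare, Lazaric and Munos (2014) measure the difficulty of best-arm identification by ratios of the form $\|z\|^2/\Delta^2$. They interpret these through the cones of parameters that share a best arm. Perturbing $\theta$ along $V^{-1}z$ is standard in the corresponding lower bounds (e.g., Fiez et al., 2019). Chen and Tan also use this direction, together with the Bretagnolle–Huber inequality. What Lemma 4.2 adds is the step length and the short computation of $H(v')$.

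## 7 Concluding Remarks

The exponential convergence of RL-LOW rests on two facts: the weights recover the true gap from the true success rates, and the clipped logit is Lipschitz. Optimality of the weights matters only for the lower bound, where it identifies $\gamma_{k,i}$ with $\|z_{k,i}\|^2$. We have not tried to optimize the dependence of $C_{\rm up}$ on $L$.

# Technical Appendix

## A Useful Facts

The upper bounds use only the first of these facts, and Theorem 4.3 uses only the second.

**Lemma A.1 (Hoeffding, 1963).** *Let $Z=\sum_ta_t(Y_t-\mathbb EY_t)$ be a finite sum, where the $Y_t$ are independent Bernoulli variables and the $a_t$ are real and not all zero. For all $\lambda\in\mathbb R$ and $u>0$,*
$$\mathbb Ee^{\lambda Z}\le\exp\Big(\frac{\lambda^2}8\sum_ta_t^2\Big),\qquad\mathbb P(Z\ge u)\le\exp\Big(-\frac{2u^2}{\sum_ta_t^2}\Big).$$

**Lemma A.2 (Bretagnolle–Huber; see Tsybakov, 2009, Lemma 2.6).** *For probability measures $P,P'$ and any event $F$,*
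$$P(F^{\mathsf c})+P'(F)\ge\tfrac12\exp\big(-D_{\rm KL}(P\,\|\,P')\big).$$

## B Proof of Proposition 3.2

This is the usual Gauss–Markov argument. Let $z=x_{k,i,j}$ and $w_c=N_c\langle x_c,V^{-1}z\rangle$. Then $\sum_cw_cx_c=z$, so $w$ is feasible. Every feasible $u$, including $w$, satisfies $\sum_cu_cw_c/N_c=\|z\|^2$. Hence
$$\sum_c\frac{u_c^2}{N_c}=\|z\|^2+\sum_c\frac{(u_c-w_c)^2}{N_c}.$$
Thus $w$ is the unique minimizer, and the minimum is $\|z\|^2$.

It follows that $\hat r_{k,i,j}=\langle x_{k,i,j},\hat\theta\rangle$, where $\hat\theta=V^{-1}\sum_cN_cf(B_c)x_c$. Any action maximizing $\langle\phi(k,i),\hat\theta\rangle$ therefore qualifies as $\hat i_k$. ∎

## C Proof of Lower Bound

### C.1 Proofs of the Lemmas and of Theorem 4.3

*Proof of Lemma 4.1.* Let $\psi(a)=\log(1+e^a)$, so that $\psi''\le1/4$. The KL divergence between Bernoulli laws with log-odds $a$ and $b$ is
$$\psi(b)-\psi(a)-\psi'(a)(b-a)\le(b-a)^2/8.$$
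Summing over the independent labels gives the bound $\frac n8\sum_cN_c\langle x_c,\theta'-\theta\rangle^2$, as claimed. ∎

*Proof of Lemma 4.2.* By Proposition 3.2, $\gamma_{k,i}=\|z_{k,i}\|^2$. Put $h=H(v)^{-1/2}=\bar\Delta/\|\bar z\|$, and let
$$K=\big\{z\in W:\langle z,\theta'\rangle\ge\tfrac h2\|z\|\big\}.$$
By (4), $\langle-\bar z,\theta'\rangle=\bar\Delta/2=\frac h2\|\bar z\|$. So $-\bar z\in K$, with equality.

For every other suboptimal pair, $z=z_{k,i}$ satisfies $\langle z,\theta\rangle\ge2h\|z\|$, because $v\in\mathcal Q$. By Cauchy–Schwarz,
$$\langle z,\theta'\rangle=\langle z,\theta\rangle-\frac{3h}2\,\frac{\langle z,V^{-1}\bar z\rangle}{\|\bar z\|}\ge2h\|z\|-\frac{3h}2\|z\|,$$
so $z\in K$. By the triangle inequality, $K$ is closed under addition. It therefore also contains $z_{\bar k,i}-\bar z=\phi(\bar k,\bar i)-\phi(\bar k,i)$ for all $i\notin\{\bar i,i_{\bar k}^*\}$.

Set $j_{\bar k}=\bar i$, and $j_k=i_k^*$ for $k\ne\bar k$. We have shown that all the nonzero vectors $\phi(k,j_k)-\phi(k,i)$, for $i\ne j_k$, lie in $K$, and that one of them gives equality. Hence $j_k$ is the unique best action of state $k$ under $v'$. By Proposition 3.2 again, $H(v')=(h/2)^{-2}=4H(v)$. ∎

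*Proof of Theorem 4.3.* Take $v'$ from Lemma 4.2. By Lemma 4.1 and (4),
$$D_{\rm KL}\big(P_v^{(n)}\,\|\,P_{v'}^{(n)}\big)\le\frac n8\cdot\frac94\cdot\frac{\bar\Delta^2}{\|\bar z\|^2}=\frac{9n}{32H(v)}.$$
Adjoining the independent random seed of $\Pi$ does not change this divergence.

Let $F=\{\hat i_{\bar k}=i_{\bar k}^*\}$, and let $g\le\bar\Delta$ be the smallest positive gap of state $\bar k$ under $v$. The regret is at least $\rho_{\bar k}g$ on $F^{\mathsf c}$ under $v$, and at least $\rho_{\bar k}g/2$ on $F$ under $v'$. By Lemma A.2,
$$\mathbb E_v^\Pi[R_n]+\mathbb E_{v'}^\Pi[R_n]\ge\frac{\rho_{\bar k}g}4\exp\Big(-\frac{9n}{32H(v)}\Big).$$
The prefactor depends on neither $n$ nor $\Pi$, and $9/32<1/3$. The theorem follows. ∎

### C.2 Remarks on the Alternative Instance

These remarks are not used in any proof.

**The step length.** Take three states and two actions, with $\theta=(5,14)$, $\phi(k,2)=0$, and
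$$\phi(1,1)=(1,0),\qquad\phi(2,1)=(0,1),\qquad\phi(3,1)=\tfrac1{13}(12,5).$$
Split the samples equally between states 1 and 2. Then every $\gamma_{k,2}$ equals $2$ and the gaps are $5$, $14$ and $10$, so $v\in\mathcal Q$. The original construction gives $\theta'=(-5,14)$. The third gap becomes $10/13$, so $H(v')=\frac{169}4H(v)>8H(v)$.

**The reward bound.** Let $L=1$, $0<\eta\le1/2$, $\theta=(\eta,1)$ and $u=(6/\eta,-6)$. Take two equally sampled states and two actions, with
$$\phi(k,2)=u,\qquad\phi(1,1)=u+(1,0),\qquad\phi(2,1)=u+(0,1).$$
This instance satisfies Assumption 2.1, lies in $\mathcal Q$, and has $H(v)=2/\eta^2$.

Suppose that $v'$ has rewards bounded by $1$ and $H(v')\le8H(v)$. Then $|\theta_1'/\eta-\theta_2'|\le1/6$ and $|\theta_1'|/\eta>1/3$. So $\theta_2'$ has the sign of $\theta_1'$, and $|\theta_2'|\ge1/6$. Consider the algorithm that returns the majority winner of state 2 in both states. By Lemma A.1, its expected regret under either instance is at most $2e^{-an}$, with $a>0$ independent of $\eta$. For small $\eta$, this rules out a lower bound $\exp(-n/(CH(v)))$ with universal $C$. Thus $v'$ cannot in general be required to obey the same $L$.

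The *gaps* of our $v'$ do remain bounded. If $v$ satisfies Assumption 2.1, the Cauchy–Schwarz step in Lemma 4.2 also gives $\langle z_{k,i},\theta'\rangle\le\frac74\Delta_{k,i}$. All gaps of $v'$ are therefore at most $\frac72L+\frac12\bar\Delta\le\frac92L$. The proof of Theorem 3.3 uses Assumption 2.1 only to bound reward differences within a state. Hence that theorem applies to both $v$ and $v'$ when RL-LOW is run with $9L/4$ in place of $L$.

## D Proof of Upper Bounds

### D.1 Proof of Theorem 3.3

Fix $k$ and $i\ne i_k^*$, and write $w=w^{(k,i,i_k^*)}$. By (1) and the constraint on the weights, $\sum_cw_cf(p_c)=-\Delta_{k,i}$. If $\hat i_k=i$, then $\sum_cw_cf(B_c)\ge0$. Subtracting, and using the Lipschitz bound in (1), we obtain
$$\hat i_k=i\quad\Longrightarrow\quad\frac{\Delta_{k,i}}\kappa\le\sum_c|w_c|\,|B_c-p_c|=\max_{s\in\{\pm1\}^{\mathcal C}}Z_s,\tag{5}$$
where
$$Z_s=\sum_cs_cw_c(B_c-p_c)=\sum_c\sum_{t=1}^{nN_c}\frac{s_cw_c}{nN_c}(\sigma_{c,t}-p_c).$$
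For each fixed $s$, the squares of these coefficients sum to $\sum_cw_c^2/(nN_c)=\gamma_{k,i}/n$. Hoeffding's inequality and a union bound over the $2^m$ sign vectors give
$$\mathbb P(\hat i_k=i)\le2^m\exp\Big(-\frac{2n\Delta_{k,i}^2}{\kappa^2\gamma_{k,i}}\Big)\le2^m\exp\Big(-\frac{2n}{\kappa^2H(v)}\Big).$$
Multiply by $\rho_k\Delta_{k,i}\le2L\rho_k$ and sum over $k$ and $i\ne i_k^*$ to obtain (2). For the stated $n$, we have $2^{m+1}LA\le\exp(n/(\kappa^2H(v)))$, which gives (3). ∎

### D.2 Proof of Proposition 3.4

Let $T=\sum_c|w_c|\,|B_c-p_c|$ be the sum in (5). Since
$$\mathbb E|B_c-p_c|\le\sqrt{\mathrm{Var}(B_c)}\le\frac1{2\sqrt{nN_c}},$$
we have $\mathbb ET\le\tilde\gamma_{k,i}/(2\sqrt n)$. By (5) and Markov's inequality, $\Delta_{k,i}\,\mathbb P(\hat i_k=i)\le\kappa\,\mathbb ET$. Multiply by $\rho_k$ and sum. ∎

**Remark (the factor $2^m$).** The original proof has no factor $2^m$, but needs $n$ of order $\tilde\gamma_{k,i}^2/\Delta_{k,i}^2$ to control the bias. A bound of that form also follows from (5). McDiarmid's (1989) inequality states that if $T$ is a function of independent variables, and changing the $t$-th changes $T$ by at most $a_t$, then $\mathbb P(T\ge\mathbb ET+u)\le\exp(-2u^2/\sum_ta_t^2)$ for $u>0$. Here $\sum_ta_t^2=\gamma_{k,i}/n$. For $n\ge\kappa^2\tilde\gamma_{k,i}^2/\Delta_{k,i}^2$, we have $\mathbb ET\le\Delta_{k,i}/(2\kappa)$, and hence $\mathbb P(\hat i_k=i)\le\exp(-n\Delta_{k,i}^2/(2\kappa^2\gamma_{k,i}))$.

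## E Analysis of DP-RL-LOW

*Proof of Theorem 5.1.* Since $f$ is Lipschitz on all of $\mathbb R$, implication (5) holds with $B_c+\xi_c$ in place of $B_c$. Each $Z_s$ then gains an independent centered Gaussian term of variance $D/n^2$, where
$$D=\frac{2\log(1.25/\delta)}{\varepsilon^2}\sum_c\frac{w_c^2}{N_c^2}.$$
By Lemma A.1, $\mathbb Ee^{\lambda Z_s}\le e^{\lambda^2\tau/2}$ with $\tau=\gamma_{k,i}/(4n)+D/n^2$. For $n\ge12D/\gamma_{k,i}$, we have $\tau\le\gamma_{k,i}/(3n)$. Markov's inequality with $\lambda=\Delta_{k,i}/(\kappa\tau)$ then gives
$$\mathbb P\Big(Z_s\ge\frac{\Delta_{k,i}}\kappa\Big)\le\exp\Big(-\frac{\Delta_{k,i}^2}{2\kappa^2\tau}\Big)\le\exp\Big(-\frac{3n}{2\kappa^2H(v)}\Big).$$
Summing as in Appendix D.1 bounds the expected regret by $2^{m+1}LA\exp(-3n/(2\kappa^2H(v)))$. For all sufficiently large $n$, this is at most $\exp(-n/(\kappa^2H(v)))$. ∎
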